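\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\ind}[1]{{\mathbf 1}_{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\MAT}{\mathrm{MAT}}
\newcommand{\NORM}{\mathrm{NORM}}

\title{Matrix-Valued Statistical Queries and Low-Degree Tests:\\ An Equivalence that Preserves the Sample Size}
\author{Claude}
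\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study statistical queries (SQ) whose values are matrices of unbounded range. The error is measured in operator norm and scales with the standard deviation of the query. For scalar queries, the standard $\VSTAT$ oracle is known to give such accuracy up to logarithmic factors. For matrices it does not, and as a result $\VSTAT$ can overestimate quadratically the number of samples that spectral algorithms need.

We introduce an oracle that approximates the operator norm of the mean of a matrix-valued function, and show that samples implement it with no assumption beyond finite variance. Our main result is that this oracle captures all low-degree tests. For testing problems with bounded likelihood ratios, any test of degree $k$ on $n$ samples can be replaced by non-adaptive queries of total dimension $n^{O(k)}$ and estimation complexity $O(nk\log^2 n)$. Conversely, for arbitrary square-integrable likelihood ratios, queries of total dimension $s$ and estimation complexity $n$ yield a test of degree $O(\log s)$ on $O(n\log s)$ samples.

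As corollaries, we extend SQ lower bounds based on pairwise correlations to matrix queries, and show that the model gives the conjectured thresholds for planted constraint satisfaction and tensor PCA.
\end{abstract}

\section{Overview}
Let $D$ be an unknown distribution over a domain $X$, and write $D[\phi]$ for the expectation of a function $\phi$ under $D$. An algorithm in the statistical query (SQ) model of Kearns \cite{Kearns} sees $D$ only through estimates of such expectations. The oracle $\VSTAT_D(n)$ of \cite{FGRVX} ties the accuracy of these estimates to a sample size: for $\phi:X\to[0,1]$ with mean $p$, its error is at most $\max\{1/n,\sqrt{p(1-p)/n}\}$. Feldman \cite{Range} showed that the bound on the range is not essential. If a real-valued $\phi$ has standard deviation $\sigma$, then logarithmically many queries to $\VSTAT_D(n)$ determine $D[\phi]$ to within $\tilde O(\sigma/\sqrt n)$, plus a small additive term. So for scalars, $\VSTAT_D(n)$ is about as good as $n$ samples.

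We ask what plays this role for matrices. Let $\Phi:X\to\R^{a\times b}$ have mean $M=D[\Phi]$, and let $\|\cdot\|$ denote the operator norm. There are now two standard deviations, one for the rows and one for the columns:
\[
\sigma_r(D)^2\doteq\big\|D[(\Phi-M)(\Phi-M)^\top]\big\|,\qquad
\sigma_c(D)^2\doteq\big\|D[(\Phi-M)^\top(\Phi-M)]\big\| .
\]
We omit $D$ when it is clear. The direct analogue of the scalar guarantee is the following.

\begin{defn}
\label{def:mat}
On a query $\Phi$, the oracle $\MAT_D(n)$ returns a matrix $V$ with $\|V-D[\Phi]\|\le\max\{\sigma_r,\sigma_c\}/\sqrt n$.
\end{defn}

Up to a logarithm of the dimension, this is the variance term in the matrix Bernstein inequality \cite{Tropp}, on which analyses of spectral algorithms commonly rest. Minsker \cite{Minsker} gives estimators with this accuracy for heavy-tailed $\Phi$.

Noticing that a rectangular matrix is large can be much easier than estimating it. For a rank-one mean of norm one in standard Gaussian noise, estimation takes about $\max\{a,b\}$ samples, whereas detection takes about $\sqrt{ab}$. Our second oracle reflects this.

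\begin{defn}
\label{def:norm}
On a query $\Phi$, the oracle $\NORM_D(n)$ returns a number $v$ with
\[\big|v-\|D[\Phi]\|\big|\le \tfrac12\|D[\Phi]\|+\sqrt{\sigma_r\sigma_c/n}.\]
\end{defn}

Neither oracle restricts the range of $\Phi$, and both may choose among valid answers adversarially. We call $n\ge1$ the {\em estimation complexity}. The {\em dimension} of a query is $\max\{a,b\}$. An algorithm has {\em size} $s$ if the dimensions of its queries always add up to at most $s$. On queries of dimension one, $\MAT_D(n)$ is at least as strong as $\VSTAT_D(n)$, and size is the number of queries.

\subsection{The problem}
A lower bound against $\VSTAT_D(n)$ is usually read as evidence that efficient algorithms need about $n$ samples. This reading fails on some basic problems. Consider planted constraint satisfaction on $d$ variables with distribution complexity $r$. With polynomially many queries to $\VSTAT$, the estimation complexity is $\tilde\Omega(d^r)$, although for $r\geq 2$ a spectral algorithm succeeds with $\tilde O(d^{r/2})$ samples \cite{FPV}. Dudeja and Hsu \cite{DH} found the same kind of gap for tensor PCA. Li et al.\ \cite{LNRW} showed that mean estimation in operator norm already requires a tolerance that is polynomially small in the dimension.

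In \cite{Range}, lower bounds against the variance-sensitive scalar oracle are obtained by simulating it with $\VSTAT$. The examples above rule out this route for matrices. They also raise a broader question. If scalar queries miss spectral methods, then matrix queries might in turn miss other statistics that combine several samples. Is there an oracle for expectations of functions of a {\em single} sample that accounts for all such statistics, at the right sample size?

We make this precise for the testing problem $\B(\D,D_0)$, in which one has to decide whether $D=D_0$ or $D\in\D$. A {\em polynomial of degree $k$ in $n$ samples} is a function $f:X^n\to\R$ that is a sum of square-integrable terms, each depending on at most $k$ of the samples. The terms are otherwise arbitrary. Examples are ordinary polynomials of degree $k$, U-statistics of order $k$, and traces of $k$-th powers of empirical means. We say that $f$ {\em detects} $D$ if
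\[
|D^n[f]-D_0^n[f]|\ \ge\ \sqrt{\Var_{D_0^n}(f)}\ >\ 0 .
\]
This is the criterion used in the low-degree method \cite{HS,KWB}, which gives the conjectured thresholds for the two planted problems above.

The closest work is that of Brennan et al.\ \cite{BBHLS}. They show that, under mild conditions, a bound on the low-degree likelihood ratio is equivalent to a bound on a statistical dimension. They also turn $\VSTAT$ algorithms into low-degree tests. Their dimension only bounds the SQ complexity from below, so a low-degree test does not yield an SQ algorithm with a comparable $n$. Feldman's characterization of SQ complexity \cite{Char} is tight in $n$, but it is specific to scalar queries. Feldman and Ghazi \cite{FG} simulate queries on $k$ samples by ordinary queries when likelihood ratios are bounded, with a polynomial loss in tolerance. The multi-valued oracle of \cite{FPV} can run the spectral algorithm for planted constraint satisfaction, but the lower bound on its estimation complexity falls linearly with the number of values. Finally, it is known that eigenvalue tests give rise to low-degree polynomials \cite{KWB}; see \cite{CL} for recent results in this direction. We are not aware of a general converse that preserves the sample size.

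\subsection{Our contribution}
We show that $\NORM$ is such an oracle. As in \cite{FG}, we call $\D$ {\em $\gamma$-flat} if every $D\in\D$ has density at most $\gamma$ with respect to $D_0$. We always take $\gamma\ge2$. Planted constraint satisfaction problems of constant arity are $O(1)$-flat. Any problem of distinguishing Boolean labels from random ones, under a fixed marginal, is $2$-flat.

\begin{thm}
\label{thm:equiv}
\begin{enumerate}
\item Suppose that $\D$ is $\gamma$-flat and that some polynomial of degree $k$ in $n$ samples detects every $D\in\D$. Then $\B(\D,D_0)$ is solved by a deterministic non-adaptive algorithm of size $(\gamma n)^{O(k)}$ with access to $\NORM_D(O(\gamma nk\log^2(\gamma n)))$.
\item Suppose that $\B(\D,D_0)$ is solved by an algorithm of size $s$ with access to $\MAT_D(n)$ and $\NORM_D(n)$. Then for every even $k\ge2$, some polynomial of degree $k$ in $\lceil 400kn(12s)^{2/k}\rceil$ samples detects every $D\in\D$.
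\end{enumerate}
\end{thm}

Taking $k\approx\log(12s)$ in the second part gives $O(n\log(2s))$ samples. One can also take $k$ to be a large constant. It follows that for problems indexed by $d$ with $\gamma=d^{o(1)}$, algorithms of polynomial size and tests of constant degree have the same threshold exponent $\log_d n$.

Both parts come from a characterization in terms of pairwise correlations. Let $L_D$ be the density of $D$ with respect to $D_0$, let $g_D\doteq L_D-1$, and let $\ip{g,g'}\doteq D_0[gg']$. For a distribution $\mu$ over $\D$ and an even $k\ge2$, define
\[
\kappa_k(\mu)\doteq\Big(\E_{D,D'\sim\mu}\ip{g_D,g_{D'}}^k\Big)^{1/k},\qquad \kappa_k(\D)\doteq\min_\mu\kappa_k(\mu),
\]
where $D$ and $D'$ are independent. These moments are the ones that appear in \cite{BBHLS}.

\begin{thm}
\label{thm:char}
Let $k\ge 2$ be even and let $\kappa=\kappa_k(\D)$.
\begin{enumerate}
\item Every algorithm that solves $\B(\D,D_0)$ with access to $\MAT_D(n)$ and $\NORM_D(n)$ has size at least $\frac1{12}(400n\kappa)^{-k/2}$.
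\item Suppose that $\D$ is $\gamma$-flat and let $\Lambda=\lceil k\log(4\gamma/\kappa)\rceil$. Then $\B(\D,D_0)$ is solved by at most $k\Lambda^2$ fixed queries of dimension at most $2^\Lambda$ to $\NORM_D(100\gamma\Lambda^2/\kappa)$.
\end{enumerate}
\end{thm}

Already in dimension one, the first part is a direct lower bound against the variance-sensitive oracle discussed in \cite{Range}. It loses no logarithmic factor and assumes no bound on the second moments of the queries.

For these statements to say something about samples, $\NORM_D(n)$ must not be much stronger than $n$ samples. We show that it is not, whatever the range of the query and the dependence between its entries.

\begin{thm}
\label{thm:samples}
There is an estimator that, given $n\ge1$, $\delta\in(0,1/2)$ and a query $\Phi$ of dimension at most $m$, where $m\ge2$, uses $O(n\log^2m\cdot\log(1/\delta))$ samples from $D$ and outputs a valid answer of $\NORM_D(n)$ with probability at least $1-\delta$. It needs no information about $\sigma_r$ or $\sigma_c$.
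\end{thm}

The upper bounds in Theorems \ref{thm:equiv} and \ref{thm:char} work as follows. A homogeneous polynomial of degree $k$ corresponds to a tensor $T$, and its mean under $D$ is proportional to $\ip{T,g_D^{\otimes k}}$. We write this number as a product of $k$ matrices, each of which is the mean of a query. This is the matrix product (or tensor-train) form of $T$ \cite{Vidal,Oseledets}. The resulting queries may have very large variance. We therefore cut them into blocks on which the singular values of the flattenings of $T$ are nearly constant, much as \cite{Range} cuts the range of a scalar query into dyadic intervals. A block can still have very different row and column variances. However, along any chain of blocks the products $\sigma_r\sigma_c$ telescope, and so some block has a large mean relative to $\sqrt{\sigma_r\sigma_c}$.

For the lower bound, a trace moment computation of the kind used in \cite{KWB,BBHLS} controls $D[\Phi]-D_0[\Phi]$ in terms of the variances under $D_0$. This is not enough. The oracle has to be accurate relative to the variances under $D$, and for unbounded queries these can be arbitrarily smaller. We show that after a set of mass $O(1/n)$ is removed, the variances under $D_0$ are at most a constant times those under nearly every alternative. The oracle answers with the mean of this trimmed distribution.

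In Section \ref{sec:tight} we show that the size $n^{\Omega(k)}$, the factor $\gamma$ and the use of $\NORM$ instead of $\MAT$ are all necessary in Theorem \ref{thm:equiv}. We do not know the best dependence of the estimation complexity on $k$ and $\log n$. Our lower bound extends to search problems, but our general upper bounds are for testing only. As usual for SQ characterizations, they do not account for the time needed to construct and evaluate the queries.

\subsection{Applications}
Many SQ lower bounds are proved by exhibiting a large family of nearly uncorrelated distributions \cite{FGRVX,DKS}. Theorem \ref{thm:char} extends them to both matrix oracles, with a constant factor loss in the estimation complexity. It also extends the planted biclique bound of \cite{FGRVX}.

For the problems on which $\VSTAT$ gives the wrong answer, matrix queries give the conjectured one. Planted constraint satisfaction of complexity $r$ and tensor PCA of order $r$ both have estimation complexity $\tilde\Theta(d^{r/2})$ at polynomial size, for odd as well as even $r$. For the first problem we also obtain the trade-off between size and estimation complexity.

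Finally, Theorems \ref{thm:equiv} and \ref{thm:samples} have a consequence that does not mention oracles. Detection only asks for a shift of one standard deviation of the null distribution. For flat problems, we show that this already yields a test with arbitrarily small error on nearly the same number of samples. The test thresholds traces of products of sample averages. Details are in Section \ref{sec:apps}.

\section{Preliminaries}
\label{sec:prelims}
Logarithms are to base $2$. The Schatten $k$-norm of a matrix is denoted by $\|A\|_k$, so $\|A\|_2$ is the Frobenius norm. If $A$ has rank at most $m$ then $\|A\|\le\|A\|_k\le m^{1/k}\|A\|$. For even $k$ we have $\|A\|_k^k=\tr((AA^\top)^{k/2})$. For vectors, and for functions in $L^2(D_0^j)$, we write $|\cdot|$ for the Hilbert space norm.

Throughout, $\D$ is a finite non-empty set that does not contain $D_0$, and $L_D\in L^2(D_0)$ for all $D\in\D$. No bound depends on $|\D|$. Queries are square-integrable under $D_0$ and under every $D\in\D$. An algorithm may be randomized and adaptive. It {\em solves} a problem if it is correct with probability at least $2/3$ for every input distribution and every valid oracle.

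Let $H$ be the span of $\{g_D: D\in\D\}$ in $L^2(D_0)$. We identify $H^{\otimes j}$ with a subspace of $L^2(D_0^j)$. Every function in $H$ has mean zero under $D_0$, and $D[\Phi]-D_0[\Phi]=D_0[g_D\Phi]$. If $\D$ is $\gamma$-flat then $|g_D|^2=D[L_D]-1\le\gamma$. For even $k$,
\begin{equation}
\label{eq:kappa}
\kappa_k(\mu)^k=\Big|\E_{D\sim\mu}g_D^{\otimes k}\Big|^2 ,
\end{equation}
and this number is positive because of the terms with $D=D'$ in its definition.

We will use the following facts about traces of products. The last inequality is familiar from the theory of operator spaces \cite{Pisier}.

\begin{lem}
\label{lem:trace}
Let $k\ge2$ be even, and let $\bA_1,\dots,\bA_k$ be independent copies of a square-integrable random matrix $\bA$ of dimension at most $m$. Let $\bZ=\tr(\bA_1\bA_2^\top\cdots\bA_{k-1}\bA_k^\top)$. Then
\[
\E\bZ=\|\E\bA\|_k^k,\qquad \E\bZ^2=\|\E[\bA\otimes\bA]\|_k^k,\qquad
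\|\E[\bA\otimes\bA]\|_k\le m^{2/k}\sqrt{\|\E\bA\bA^\top\|\cdot\|\E\bA^\top\bA\|}.
\]
\end{lem}
\begin{proof}
The first identity follows from independence. The second is the first one applied to $\bA\otimes\bA$, since $\tr(P)^2=\tr(P\otimes P)$. The matrix $\E[\bA\otimes\bA]$ represents the map $V\mapsto\E[\bA V\bA^\top]$. For square matrices $U,V$ of the appropriate sizes, the Cauchy--Schwarz inequality gives
\[
\E\tr(U^\top\bA V\bA^\top)=\E\tr\big((U\bA)^\top\bA V\big)\le\sqrt{\E\|U\bA\|_2^2\cdot\E\|\bA V\|_2^2}
\le\sqrt{\|\E\bA\bA^\top\|\,\|\E\bA^\top\bA\|}\ \|U\|_2\|V\|_2 .
\]
This bounds the operator norm of $\E[\bA\otimes\bA]$, and its rank is at most $m^2$.
\end{proof}

\section{The complexity of matrix queries}
\subsection{Estimating the norm from samples}
We begin with Theorem \ref{thm:samples}. Unbiased estimates of Schatten norms by products along cycles were used earlier for sketching \cite{LNW} and for covariance spectra \cite{KV}. What we need is a bound on their error in terms of $\sigma_r\sigma_c$ alone.

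\begin{proof}[Proof of Theorem \ref{thm:samples}]
Let $k=2\lceil2\log m\rceil$, so that $k\ge4$ and $m^{1/k}\le2^{1/4}$. Let $\bA_1,\dots,\bA_k$ be the averages of $\Phi$ over $k$ independent batches of $t=\lceil100kn\rceil$ samples. Form $\bZ$ as in Lemma \ref{lem:trace} and output $v=|\bZ|^{1/k}$.

Write $M=D[\Phi]$, $S=\|M\|_k$ and $\nu=\sqrt2\sigma_r\sigma_c/t$. We have
\[\E[\bA_1\otimes\bA_1]=M\otimes M+\tfrac1tD[(\Phi-M)\otimes(\Phi-M)].\]
The first term has Schatten $k$-norm $S^2$. By Lemma \ref{lem:trace}, the second has Schatten $k$-norm at most $\nu$. Hence $\E\bZ=S^k$ and $\E\bZ^2\le(S^2+\nu)^k$.

Suppose that $S^2\ge40k\nu$. Then $\Var(\bZ)\le(e^{1/40}-1)S^{2k}\le S^{2k}/39$. By Chebyshev's inequality, $|\bZ-S^k|\le S^k/3$ with probability at least $3/4$. In that case $0.9\|M\|\le v\le1.3\|M\|$.

Suppose instead that $S^2<40k\nu$. By Markov's inequality, $v\le2^{1/k}\sqrt{41k\nu}\le8\sqrt{k\nu}$ with probability at least $3/4$. Also $\|M\|\le S\le8\sqrt{k\nu}$. So $v$ differs from $\|M\|$ by at most $8\sqrt{k\nu}\le\sqrt{\sigma_r\sigma_c/n}$.

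The valid answers form an interval. Therefore the median of $O(\log(1/\delta))$ independent repetitions is valid with probability at least $1-\delta$.
\end{proof}

\subsection{Lower bound}
In this subsection we fix a distribution $\mu$ over $\D$, an even $k\ge2$ and $n\ge1$. We set
\[
\eps\doteq\frac1{400n},\qquad \delta\doteq\Big(\frac{\kappa_k(\mu)}{\eps}\Big)^{k/2}.
\]
We assume that $\delta<1$, since otherwise the lower bound is trivial. The first step bounds the shift of the mean in terms of second moments under $D_0$.

\begin{lem}
\label{lem:shift}
Let $\Psi$ have dimension at most $m$, with $\|D_0[\Psi\Psi^\top]\|\le\alpha^2$ and $\|D_0[\Psi^\top\Psi]\|\le\beta^2$. Then
\[\pr_{D\sim\mu}\Big[\|D[\Psi]-D_0[\Psi]\|>\sqrt{\eps\alpha\beta}\Big]\le m\delta .\]
\end{lem}
\begin{proof}
Let $h(x_1,\dots,x_k)=\tr(\Psi(x_1)\Psi(x_2)^\top\cdots\Psi(x_{k-1})\Psi(x_k)^\top)$. By multilinearity, $\ip{h,g_D^{\otimes k}}=\|D_0[g_D\Psi]\|_k^k$. By Lemma \ref{lem:trace}, $|h|^2\le m^2(\alpha\beta)^k$. Using eq.~\eqref{eq:kappa}, we get
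\[
\E_{D\sim\mu}\|D[\Psi]-D_0[\Psi]\|^k\le\Big\langle h,\E_{D\sim\mu}g_D^{\otimes k}\Big\rangle\le m\,(\alpha\beta\kappa_k(\mu))^{k/2}.
\]
Now apply Markov's inequality.
\end{proof}

Next we replace the variances under $D_0$ by those under the alternatives. For a query $\Phi$, let $\theta_c$ be the smallest number such that $\pr_{D\sim\mu}[\sigma_c(D)\le\theta_c]\ge\delta$. Define $\theta_r$ in the same way from $\sigma_r$.

\begin{lem}
\label{lem:trim}
For every query $\Phi$ there is a set $W\subseteq X$ with $D_0(X\setminus W)\le96\eps$ and the following property. If $V$ is the mean of $\Phi$ under $D_0$ conditioned on $W$, and $\Psi=\ind{W}\cdot(\Phi-V)$, then
\[\|D_0[\Psi\Psi^\top]\|\le16\theta_r^2\qquad\text{and}\qquad\|D_0[\Psi^\top\Psi]\|\le16\theta_c^2 .\]
\end{lem}
\begin{proof}
Let $\mu'$ be $\mu$ conditioned on $\sigma_c(D)\le\theta_c$. This event has probability at least $\delta$, so $\kappa_k(\mu')^k\le\kappa_k(\mu)^k/\delta^2=\eps^k$. Let $Q$ be the law of a pair $(x,y)$ obtained by drawing $D\sim\mu'$ and then two independent samples from $D$. Its density $q$ with respect to $D_0^2$ satisfies
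\[
|q-1|^2=\E_{D,D'\sim\mu'}(1+\ip{g_D,g_{D'}})^2-1\le2\eps+\eps^2\le3\eps .
\]
So the set $G=\{q\ge1/2\}$ has $D_0^2$-measure at least $1-12\eps$. Let $W_c$ be the set of $x$ for which $\pr_{y\sim D_0}[(x,y)\notin G]\le1/4$. By Markov's inequality, $D_0(X\setminus W_c)\le48\eps$. Define $W_r$ in the same way from $\Phi^\top$, and let $W=W_r\cap W_c$.

Fix a unit vector $w$. Put $Y(x)=\Phi(x)w$ and
\[F(x)=\E_{y\sim D_0}\big[\ind{G}(x,y)\cdot|Y(x)-Y(y)|^2\big].\]
For $D$ in the support of $\mu'$ we have $\E_{x,y\sim D}|Y(x)-Y(y)|^2\le2\theta_c^2$. Since $\ind{G}\le2q$, it follows that $D_0[F]\le4\theta_c^2$.

Now let $x,x'\in W$. With probability at least $1/2$ over $y\sim D_0$, both $(x,y)$ and $(x',y)$ lie in $G$. Integrating $|Y(x)-Y(x')|^2\le2|Y(x)-Y(y)|^2+2|Y(x')-Y(y)|^2$ over these $y$ gives
\[\tfrac12|Y(x)-Y(x')|^2\le2F(x)+2F(x').\]
Average this over independent $x,x'$ drawn from $D_0$ conditioned on $W$, and multiply by $D_0(W)$. The result is $D_0[|\Psi w|^2]\le4D_0[F]\le16\theta_c^2$. The set $W$ does not depend on $w$, so this proves the second bound. The first is symmetric.
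\end{proof}

Together, the two lemmas give one answer that is valid for $D_0$ and for nearly all alternatives.

\begin{lem}
\label{lem:answer}
For every query $\Phi$ of dimension $m$ there is a matrix $V(\Phi)$ such that
\begin{equation}
\label{eq:valid}
\|V(\Phi)-D[\Phi]\|\le\sqrt{\sigma_r(D)\sigma_c(D)/n}
\end{equation}
holds for $D=D_0$, and holds with probability at least $1-4m\delta$ for $D\sim\mu$.
\end{lem}
\begin{proof}
Take $W$, $V$ and $\Psi$ from Lemma \ref{lem:trim}, and note that $D_0[\Psi]=0$. Consider the conditions
\begin{equation}
\label{eq:good}
\|D[\Psi]\|\le4\sqrt{\eps\sigma_r(D)\sigma_c(D)}\qquad\text{and}\qquad D(X\setminus W)\le106\eps .
\end{equation}
They hold for $D_0$. For $D\sim\mu$, each of the events $\sigma_r(D)<\theta_r$ and $\sigma_c(D)<\theta_c$ has probability less than $\delta$. By Lemma \ref{lem:shift}, the event $\|D[\Psi]\|>4\sqrt{\eps\theta_r\theta_c}$ has probability at most $m\delta$. The same lemma, applied to the scalar function $\ind{X\setminus W}$, shows that $D(X\setminus W)>(96+\sqrt{96})\eps$ has probability at most $\delta$. So \eqref{eq:good} fails with probability at most $(m+3)\delta\le4m\delta$.

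Suppose that $D$ satisfies \eqref{eq:good}, and let $M=D[\Phi]$. Since $D[\Phi-M]=0$,
\[
D(W)\cdot(M-V)=D[\Psi]+D[\ind{X\setminus W}\cdot(\Phi-M)] .
\]
For unit vectors $u,w$, the variance of $u^\top\Phi w$ under $D$ is at most $\min\{\sigma_r,\sigma_c\}^2\le\sigma_r\sigma_c$. By the Cauchy--Schwarz inequality, the last term therefore has norm at most $\sqrt{106\eps\sigma_r\sigma_c}$. Hence
\[
\|M-V\|\le\frac{4+\sqrt{106}}{1-106/400}\sqrt{\eps\sigma_r\sigma_c}\le20\sqrt{\eps\sigma_r\sigma_c}=\sqrt{\sigma_r\sigma_c/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}, part 1]
Let $\mu$ attain $\kappa_k(\D)$. When \eqref{eq:valid} holds, $V(\Phi)$ is a valid answer of $\MAT_D(n)$ and $\|V(\Phi)\|$ is a valid answer of $\NORM_D(n)$. Let the oracles for $D$ give these answers whenever \eqref{eq:valid} holds, and exact answers otherwise.

Fix the coins of an algorithm of size $s$ and consider its run on $D_0$. By Lemma \ref{lem:answer} and a union bound over the queries of this run, the run on $D\sim\mu$ is identical with probability at least $1-4s\delta$. Averaging over the coins, the algorithm declares ``$D=D_0$'' on $D\sim\mu$ with probability at least $2/3-4s\delta$. This must be at most $1/3$, so $s\ge1/(12\delta)$.
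\end{proof}

The same proof gives $s\ge1/(12\delta)$ for any search problem in which each output is correct for at most a $1/3$ fraction of the inputs under $\mu$. Indeed, the output of the run on $D_0$ is independent of $D$.

\subsection{From polynomials to matrices}
We now turn to the upper bounds. The main step shows that if a tensor has a large inner product with $g^{\otimes j}$, then one of a few matrices that depend linearly on $g$ has a large norm.

\begin{lem}
\label{lem:tensor}
Let $j\ge1$, let $T\in H^{\otimes j}$ have $|T|=1$, and let $\lambda>0$ satisfy $\lambda^2\le\gamma$. Put $\Lambda=\lceil j\log(4\gamma/\lambda^2)\rceil$. There is a list of at most $j\Lambda^2$ matrix-valued functions with the following properties.
\begin{enumerate}
\item Each $\Phi$ in the list has entries in $H$ and dimension at most $2^\Lambda$. For some $A\in[2^{-\Lambda},2^\Lambda]$ it satisfies $\|D_0[\Phi\Phi^\top]\|\le A$ and $\|D_0[\Phi^\top\Phi]\|\le1/A$.
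\item If $g\in H$ satisfies $|g|^2\le\gamma$ and $|\ip{T,g^{\otimes j}}|\ge\lambda^j$, then $\|D_0[g\Phi]\|\ge\lambda/(2\Lambda)$ for some $\Phi$ in the list.
\end{enumerate}
\end{lem}
\begin{proof}
For $0\le i\le j$, define a positive semidefinite operator $\rho_i$ on $H^{\otimes i}$ by
\[\ip{v,\rho_iv}=\sum_w\ip{T,v\otimes w}^2,\]
where $w$ runs over an orthonormal basis of $H^{\otimes(j-i)}$. Each $\rho_i$ has trace one. Moreover, $\rho_0=1$ on $H^{\otimes0}=\R$, and $\rho_j$ is the projection onto $T$. Let $C_i(g):H^{\otimes(i-1)}\to H^{\otimes i}$ be the map $v\mapsto v\otimes g$. For an orthonormal basis $(e_\alpha)$ of $H$, the definitions give
\begin{equation}
\label{eq:canon}
\sum_\alpha C_i(e_\alpha)C_i(e_\alpha)^\top=I,\qquad\sum_\alpha C_i(e_\alpha)^\top\rho_i\,C_i(e_\alpha)=\rho_{i-1}.
\end{equation}

For $0\le l<\Lambda$, let $P_{i,l}$ be the spectral projection of $\rho_i$ for the interval $(2^{-l-1},2^{-l}]$. Its rank is at most $2^{l+1}\le2^\Lambda$. For $i=0$ and $i=j$, only $P_{i,0}$ is non-zero. For $1\le i\le j$ and $0\le l,l'<\Lambda$ such that $P_{i-1,l}$ and $P_{i,l'}$ are non-zero, we put in the list the function
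\[
\Phi_{i,l,l'}(x)\doteq c^{-1/4}\sum_\alpha e_\alpha(x)\cdot P_{i,l'}\,C_i(e_\alpha)\,P_{i-1,l},\qquad\text{where } c=2^{l'-l+1}.
\]
We write it as a matrix in orthonormal bases of the ranges of the two projections.

To check the first property, abbreviate $\Phi=\Phi_{i,l,l'}$, $P=P_{i-1,l}$, $P'=P_{i,l'}$ and $C_\alpha=C_i(e_\alpha)$. We have $P\preceq I$, $P'\preceq2^{l'+1}\rho_i$ and $P\rho_{i-1}P\preceq2^{-l}P$. By orthonormality and eq.~\eqref{eq:canon},
\begin{align*}
D_0[\Phi\Phi^\top]&=c^{-1/2}\sum_\alpha P'C_\alpha PC_\alpha^\top P'\preceq c^{-1/2}P',\\
D_0[\Phi^\top\Phi]&=c^{-1/2}\sum_\alpha PC_\alpha^\top P'C_\alpha P\preceq c^{-1/2}\,2^{l'+1}P\rho_{i-1}P\preceq c^{1/2}P .
\end{align*}
So the first property holds with $A=c^{-1/2}$.

Now let $g$ be as in the second property. Put $Q_i=\sum_{l<\Lambda}P_{i,l}$, and define $v_0=1$ and $v_i=Q_i(v_{i-1}\otimes g)$. We bound $|v_j|$ from below and from above.

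The vector $w_i=v_{i-1}\otimes g-v_i$ has norm at most $|g|^i$. It lies in the span of the eigenvectors of $\rho_i$ with eigenvalues at most $2^{-\Lambda}$. Hence
\[
|\ip{T,w_i\otimes g^{\otimes(j-i)}}|\le\sqrt{\ip{w_i,\rho_iw_i}}\cdot|g|^{j-i}\le2^{-\Lambda/2}\gamma^{j/2}\le2^{-j}\lambda^j .
\]
Since $g^{\otimes j}=v_j+\sum_{i=1}^jw_i\otimes g^{\otimes(j-i)}$, we obtain
\[|v_j|\ge|\ip{T,v_j}|\ge(1-j2^{-j})\lambda^j\ge\lambda^j/2 .\]

For the upper bound, let $z$ be the largest value of $\|D_0[g\Phi]\|$ over the list. Since $D_0[g\Phi_{i,l,l'}]=c^{-1/4}P_{i,l'}C_i(g)P_{i-1,l}$, we have $\|P_{i,l'}C_i(g)P_{i-1,l}\|\le2^{(l'-l+1)/4}z$ for all $i,l,l'$. Expand every $Q_i$ in the definition of $v_j$. This gives a sum over sequences $l_0,\dots,l_j$ with $l_0=l_j=0$, and the exponents telescope:
\[
|v_j|\le\sum_{l_1,\dots,l_{j-1}}\ \prod_{i=1}^j2^{(l_i-l_{i-1}+1)/4}z=\Lambda^{j-1}\,2^{j/4}z^j .
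\]
As $\Lambda\ge2$, the two bounds imply $\lambda^j\le(2\Lambda z)^j$.
\end{proof}

\begin{lem}
\label{lem:test}
Let $\D$ be $\gamma$-flat and take the list from Lemma \ref{lem:tensor}. Ask all of its functions to $\NORM_D(N)$, where $N\ge100\gamma\Lambda^2/\lambda^2$, and reject if some answer exceeds $\lambda/(8\Lambda)$. This algorithm never rejects $D_0$. It rejects every $D\in\D$ with $|\ip{T,g_D^{\otimes j}}|\ge\lambda^j$.
\end{lem}
\begin{proof}
For $D\in\D\cup\{D_0\}$ and $\Phi$ in the list, flatness gives $\sigma_r(D)^2\le\|D[\Phi\Phi^\top]\|\le\gamma A$, and likewise $\sigma_c(D)^2\le\gamma/A$. So the additive error of the oracle is at most $\sqrt{\gamma/N}\le\lambda/(10\Lambda)$. Since $D_0[\Phi]=0$, no answer for $D_0$ exceeds this value. For $D$ as in the statement, some $\Phi$ has $\|D[\Phi]\|\ge\lambda/(2\Lambda)$. The answer to this query is at least $(\frac14-\frac1{10})\lambda/\Lambda>\lambda/(8\Lambda)$.
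\end{proof}

\begin{remark}
\label{rem:tails}
Flatness may fail on a small set. Let $m=2^\Lambda$ and $R=400\gamma m\Lambda/\lambda$, and assume only that
\[D_0[L_D^2\cdot\ind{\{L_D>\gamma\}}]\le\eta\doteq1/(mR^2)\qquad\text{for all }D\in\D.\]
We still have $|g_D|^2\le\gamma$. Set each query to zero wherever $\|\Phi(x)\|_2>R$. Since $D_0[\|\Phi\|_2^2]\le m$, this moves its mean under any $D\in\D\cup\{D_0\}$ by at most $\gamma m/R+\sqrt{\eta m}\le\lambda/(200\Lambda)$. The new query has $\sigma_r^2\le\gamma A+\eta R^2\le2\gamma A$, and likewise $\sigma_c^2\le2\gamma/A$. So Lemma \ref{lem:test} holds with the same threshold once $N$ is doubled. In Theorem \ref{thm:equiv} this permits $\eta=(\gamma n)^{-O(k)}$. For example, if $k$ is constant, shifts of a standard Gaussian by vectors of norm at most one qualify with $\gamma=n^{o(1)}$.
\end{remark}

\subsection{The equivalence}
It remains to supply the tensor $T$. For Theorem \ref{thm:char} it comes from convexity.

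\begin{lem}
\label{lem:minnorm}
For even $k\ge2$ there is $T\in H^{\otimes k}$ with $|T|=1$ such that $\ip{T,g_D^{\otimes k}}\ge\kappa_k(\D)^{k/2}$ for every $D\in\D$.
\end{lem}
\begin{proof}
Let $T_0$ be the point of least norm in the convex hull of the tensors $g_D^{\otimes k}$. By eq.~\eqref{eq:kappa}, $|T_0|=\kappa_k(\D)^{k/2}>0$. Optimality gives $\ip{T_0,g_D^{\otimes k}-T_0}\ge0$ for every $D\in\D$. Take $T=T_0/|T_0|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}, part 2]
Apply Lemma \ref{lem:test} to this $T$, with $j=k$ and $\lambda^2=\kappa$. The condition $\kappa\le\gamma$ holds because $|g_D|^2\le\gamma$ for all $D\in\D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
For the first part, let $f$ be the given polynomial. We may assume that $k\le n$ and $\Var_{D_0^n}(f)=1$. Write the Hoeffding decomposition $f=\sum_{|J|\le k}f_J$ with respect to $D_0^n$. Here $f_J$ depends only on the samples indexed by $J$ and has mean zero in each of them, and the terms are orthogonal. Let $\omega_j=\sum_{|J|=j}|f_J|^2$, so that $\sum_{j\ge1}\omega_j=1$.

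Regard each $f_J$ with $|J|=j$ as a function on $X^j$, and let $T_j$ be the projection of the sum of these functions onto $H^{\otimes j}$. Then
\[
|T_j|^2\le\binom nj\omega_j\qquad\text{and}\qquad D^n[f]-D_0^n[f]=\sum_{j=1}^k\ip{T_j,g_D^{\otimes j}} .
\]
Let $\lambda_j=\sqrt{j/(6n)}$, so that $\binom nj\lambda_j^{2j}\le(e/6)^j\le2^{-j}$. We claim that for every $D\in\D$ there is $j$ with $T_j\ne0$ and $|\ip{T_j,g_D^{\otimes j}}|\ge\lambda_j^j|T_j|$. If there were none, then
\[|D^n[f]-D_0^n[f]|\le\sum_{j=1}^k2^{-j/2}\sqrt{\omega_j}<1,\]
and $f$ would not detect $D$.

Run the algorithm of Lemma \ref{lem:test} with $T_j/|T_j|$ and $\lambda_j$ for each $j$ with $T_j\ne0$, and reject if any run rejects. The $j$-th run has $\Lambda=O(j\log(\gamma n))$. Its size is $(\gamma n)^{O(j)}$ and its estimation complexity is $100\gamma\Lambda^2/\lambda_j^2=O(\gamma nj\log^2(\gamma n))$.

For the second part, Theorem \ref{thm:char} gives $\kappa\doteq\kappa_k(\D)\ge1/(400n(12s)^{2/k})$. So the stated number of samples $N$ satisfies $N\ge k$ and $N\kappa/k\ge1$. Take $T$ from Lemma \ref{lem:minnorm} and let
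\[f(x_1,\dots,x_N)=\sum_{i_1<\dots<i_k}T(x_{i_1},\dots,x_{i_k}).\]
Under $D_0^N$ the terms are orthonormal and have mean zero, so $f$ has variance $\binom Nk$. For $D\in\D$, the mean of $f$ is at least $\binom Nk\kappa^{k/2}$. The ratio of this mean to the standard deviation under $D_0^N$ is at least $(N\kappa/k)^{k/2}\ge1$.
\end{proof}

\subsection{Tightness}
\label{sec:tight}
Three examples show what cannot be improved in the first part of Theorem \ref{thm:equiv}.

\paragraph{The size.} Let $D_0$ be uniform on a Boolean cube, and let the functions $g_D$ be $\binom nk$ distinct non-constant parities. This class is $2$-flat. The polynomial $\sum_{D\in\D}\sum_{|J|=k}\prod_{i\in J}g_D(x_i)$ has mean $\binom nk$ under each alternative. Under $D_0^n$ it has mean zero and standard deviation $\binom nk$. So it detects every $D\in\D$. The uniform $\mu$ has $\kappa_2(\mu)=\binom nk^{-1/2}$. By Theorem \ref{thm:char}, estimation complexity $N$ requires size at least $\binom nk^{1/2}/(4800N)$.

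\paragraph{The factor $\gamma$.} Let $0<p\le1/2$, and let $D_1$ be $D_0$ conditioned on an event of probability $p/(\gamma-1)$. The single alternative $D=(1-p)D_0+pD_1$ is $\gamma$-flat and has $|g_D|^2=p(\gamma-1-p)\ge p\gamma/4$. So $\sum_ig_D(x_i)$ detects it with $\lceil4/(p\gamma)\rceil$ samples. For any query, the law of total variance gives
\[\min\{\sigma_r(D),\sigma_c(D)\}^2\ge p(1-p)\|D_1[\Phi]-D_0[\Phi]\|^2=\tfrac{1-p}p\|D[\Phi]-D_0[\Phi]\|^2 .\]
Thus the exact answers for $D_0$ are valid for $D$ when the estimation complexity is at most $1/(2p)$.

\paragraph{The oracle.} Let $D_0$ be uniform on pairs $(i,y)\in\{1,\dots,d\}\times\{\pm1\}$. For $u\in\{\pm1\}^d$, let $D_u$ have density $1+yu_i/2$. The polynomial $\sum_{a<b}y_ay_b\ind{\{i_a=i_b\}}$ has mean $\binom n2/(4d)$ under $D_u^n$. Under $D_0^n$ it has mean zero and variance $\binom n2/d$. So degree two and $n=O(\sqrt d)$ suffice. We show that with $\MAT$ alone, size $s$ requires estimation complexity $N\ge d/\ln(6s)$.

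For a query $\Phi$ of dimension $m$, let $\sigma=\max\{\sigma_r(D_0),\sigma_c(D_0)\}$ and $A_i=(\Phi(i,1)-\Phi(i,-1))/2$. Then $D_u[\Phi]-D_0[\Phi]=\frac1{2d}\sum_iu_iA_i$. Both $\|\sum_iA_iA_i^\top\|$ and $\|\sum_iA_i^\top A_i\|$ are at most $d\sigma^2$. Since $D_u\ge D_0/2$, the oracle for $D_u$ may err by $\sigma/\sqrt{2N}$. For matrices $B_i$ of dimension $m$ and uniform signs $u_i$, it is known \cite[Theorem 1.5]{Tropp} that
\[\pr\Big[\Big\|\sum_iu_iB_i\Big\|\ge t\Big]\le2m\,e^{-t^2/(2v)},\qquad\text{where } v=\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big\}.\]
So the answer $D_0[\Phi]$ is invalid for at most a $2me^{-d/N}$ fraction of all $u$. As in the proof of Theorem \ref{thm:char}, this gives $s\ge e^{d/N}/6$.

\section{Applications}
\label{sec:apps}
We first give the consequence for testing from samples.

\begin{cor}
\label{cor:strong}
Suppose that $\D$ is $\gamma$-flat and that some polynomial of degree $k$ in $n$ samples detects every $D\in\D$. Then for $\delta\in(0,1/2)$, the problem $\B(\D,D_0)$ can be solved with error probability at most $\delta$ from $\gamma n\cdot\mathrm{poly}(k,\log(\gamma n))\cdot\log(1/\delta)$ samples. The test uses the data only through traces of products of batch averages of fixed matrix-valued functions of dimension $(\gamma n)^{O(k)}$.
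\end{cor}
\begin{proof}
The algorithm in Theorem \ref{thm:equiv} asks $O(k^4\log^2(\gamma n))$ fixed queries. Answer all of them on the same samples by Theorem \ref{thm:samples}, and take a union bound.
\end{proof}

Next we extend known lower bounds. The hypothesis below is the pairwise correlation condition of \cite{FGRVX}, which rules out $\VSTAT_D(c/\alpha)$ for a constant $c>0$.

\begin{cor}
\label{cor:pairwise}
Suppose that $\D$ contains $K$ distributions such that $|g_D|^2\le\beta$ for each of them and $|\ip{g_D,g_{D'}}|\le\alpha$ for distinct ones, where $\beta\ge2\alpha>0$. If $n\le1/(3200\alpha)$, then solving $\B(\D,D_0)$ with $\MAT_D(n)$ and $\NORM_D(n)$ requires size at least $K^{1/\log(\beta/\alpha)}/48$.
\end{cor}
\begin{proof}
Let $k$ be the largest even integer not exceeding $\log K/\log(\beta/\alpha)$. If $k=0$ the claim is trivial. Otherwise the uniform $\mu$ on these distributions has $\kappa_k(\mu)^k\le\alpha^k+\beta^k/K\le2\alpha^k$. So $400n\kappa_k(\D)\le1/4$, and the size is at least $2^k/12$.
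\end{proof}

In the hidden-direction constructions of \cite{DKS} in $\R^d$ with $t$ matched moments, $K=2^{d^{\Omega(1)}}$ and $\log(\beta/\alpha)=O(t\log d)$. For $t=d^{o(1)}$, the lower bound therefore remains $2^{d^{\Omega(1)}}$.

In the planted biclique problem of \cite{FGRVX}, $D_0$ is uniform on $\{0,1\}^d$. For a set $S$ of $t$ coordinates, $D_S$ draws a uniform point and, with probability $t/d$, sets the coordinates in $S$ to one.

\begin{cor}
\label{cor:clique}
Let $t\le d^{1/2-c}$ for a constant $c>0$, and let $R\ge2$. If $n\le d^2/(800Rt^2)$, then detecting a planted biclique with $\MAT_D(n)$ and $\NORM_D(n)$ requires size $d^{\Omega(\log R)}$.
\end{cor}
\begin{proof}
We have $\ip{g_{D_S},g_{D_{S'}}}=(t/d)^2(2^{|S\cap S'|}-1)$. Let $k$ be the largest even integer with $2^k\le d/t^2$, so $k=\Omega(\log d)$. For a uniformly random $S'$,
\[\E2^{k|S\cap S'|}=\sum_{A\subseteq S}(2^k-1)^{|A|}\pr[A\subseteq S']\le(1+2^kt/d)^t\le e .\]
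Hence $\kappa_k(\D)\le2(t/d)^2$, and Theorem \ref{thm:char} gives size at least $R^{k/2}/12$.
\end{proof}

We now turn to the problems on which matrix queries change the answer. A planted constraint satisfaction problem \cite{FPV} is given by a non-constant function $Q:\{\pm1\}^t\to\R_{\ge0}$ with mean one. Under $D_0$, a sample consists of $t$ distinct random indices $i_1,\dots,i_t\in\{1,\dots,d\}$ and $t$ random signs $y_1,\dots,y_t$. For $u\in\{\pm1\}^d$, the distribution $D_u$ has density $Q(y_1u_{i_1},\dots,y_tu_{i_t})$. The {\em distribution complexity} $r$ is the least size of a non-empty set $A$ whose Fourier coefficient $\hat Q(A)$ is non-zero.

\begin{cor}
\label{cor:csp}
For every $Q$ there are constants $c,C>0$ such that the following holds for all $d\ge4t$ and all even $\ell$ with $2\le\ell\le d/2$. One query of dimension at most $d^{\ell+r}$ to $\NORM_D(C(d/\ell)^{r/2})$ solves the testing problem. Every algorithm that solves it with $\MAT_D(n)$ and $\NORM_D(n)$ for $n\le c(d/\ell)^{r/2}$ has size at least $2^\ell/12$.
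\end{cor}
\begin{proof}
Write $u_S=\prod_{i\in S}u_i$, and let $p_j(z)$ be the average of $z_S$ over sets $S$ of size $j$. If $z$ is the coordinatewise product of $u$ and $u'$, then
\[\ip{g_{D_u},g_{D_{u'}}}=\sum_{A\ne\emptyset}\hat Q(A)^2\,p_{|A|}(z).\]
For uniform $z$, the $L^2$ norm of $p_j$ is $\binom dj^{-1/2}$. By hypercontractivity \cite[Theorem 9.21]{ODonnell}, the $L^\ell$ norm of a polynomial of degree $j$ on the cube is at most $(\ell-1)^{j/2}$ times its $L^2$ norm. So $\kappa_\ell(\D)=O((\ell/d)^{r/2})$, and the lower bound follows from Theorem \ref{thm:char}.

For the upper bound we use a Kikuchi matrix \cite{WEM} of rectangular shape; unbalanced versions of these matrices appear in \cite{JM}. Fix $A$ with $|A|=r$ and $\beta\doteq\hat Q(A)\ne0$. For a sample $x$, let $S=\{i_a:a\in A\}$ and $y=\prod_{a\in A}y_a$. Under $D_u$, the set $S$ is uniform and $\E[y\mid S]=\beta u_S$. Index the rows of $\Phi(x)$ by sets $J$ of size $\ell+r$ and its columns by sets $I$ of size $\ell$. The entry $(J,I)$ is $y$ if $J$ is the disjoint union of $I$ and $S$, and is zero otherwise.

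Both $\Phi\Phi^\top$ and $\Phi^\top\Phi$ are diagonal, with entries $\ind{\{S\subseteq J\}}$ and $\ind{\{S\cap I=\emptyset\}}$ respectively. Hence, under $D_0$ and under every $D_u$,
\[\sigma_r\sigma_c\le p\doteq\sqrt{\tbinom{\ell+r}r\tbinom{d-\ell}r}\Big/\tbinom dr=\Theta((\ell/d)^{r/2}).\]
We have $D_0[\Phi]=0$, while $D_u[\Phi]$ has entries $\beta u_Ju_I\ind{\{I\subseteq J\}}/\binom dr$. The inclusion graph is biregular with degrees $\binom{\ell+r}r$ and $\binom{d-\ell}r$, so $\|D_u[\Phi]\|=|\beta|p$. Estimation complexity $25/(\beta^2p)$ therefore separates the two cases.
\end{proof}

The spectral refutation algorithms of \cite{RRS} run in time $d^{O(\ell)}$ on $\tilde O(\ell\cdot(d/\ell)^{r/2})$ constraints. This differs from the trade-off in Corollary \ref{cor:csp} by about the logarithm of the dimension, which is the overhead in matrix concentration.

Finally, consider asymmetric tensor PCA of constant order $r$ \cite{RM,DH}. Here $D_0$ is the standard Gaussian distribution on $(\R^d)^{\otimes r}$. The alternatives are its shifts by $u_1\otimes\dots\otimes u_r$, where $u_i\in\{\pm1/\sqrt d\}^d$. With polynomially many queries, $\VSTAT$ needs estimation complexity $d^{r-o(1)}$ \cite{DH}.

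\begin{cor}
\label{cor:pca}
One query of dimension $d^{\lceil r/2\rceil}$ to $\NORM_D(25d^{r/2})$ solves the testing problem for tensor PCA. For every even $k\ge2$, solving it with $\MAT_D(n)$ and $\NORM_D(n)$ for $n\le(d/k)^{r/2}/3200$ requires size at least $2^k/12$.
\end{cor}
\begin{proof}
Let $\Phi$ unfold the sample into a $d^{\lceil r/2\rceil}\times d^{\lfloor r/2\rfloor}$ matrix. Its mean has norm zero under $D_0$ and norm one under every alternative, and $\sigma_r\sigma_c=d^{r/2}$. This gives the upper bound.

Two alternatives have correlation $\exp(\prod_i\ip{u_i,u_i'})-1$, which is at most $2\prod_i|\ip{u_i,u_i'}|$ in absolute value. For uniformly random vectors the factors are independent, and each has $L^k$ norm at most $\sqrt{k/d}$. So $\kappa_k(\D)\le2(k/d)^{r/2}$, and Theorem \ref{thm:char} applies.
\end{proof}

\end{document}
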